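# Density-friendly Decomposition beyond Main Memory: Exact Cuts at Random Thresholds in Few Passes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Danisch, Chan and Sozio [WWW 2017] define an $\epsilon$-approximate density-friendly decomposition as a chain of *exact* locally-dense subgraphs in which layers of similar density may be merged. They leave open the treatment of graphs that do not fit into main memory. We show that such a chain can be computed without storing the graph. For graphs on $n$ nodes with polynomially bounded integer weights and any integer $p\ge1$, our randomized polynomial-time algorithm makes $O(p^2)$ passes over the edges and uses $\tilde O(n^{1+1/p}/\epsilon)$ memory. This gives $O(\log^2 n)$ passes with $\tilde O(n/\epsilon)$ memory. It also gives a constant number of passes, or of MapReduce rounds, with $\tilde O(n^{1+c}/\epsilon)$ memory for any fixed $c>0$. In contrast, we prove that one pass requires $\Omega(n^2/\log n)$ bits already for $\epsilon=1/4$.

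The algorithm solves a parametric minimum cut problem exactly at random values of the parameter. At a prescribed value, a constant number of passes would require $n^{2-o(1)}$ memory. The same method finds an exact minimum $s$–$t$ cut in a directed graph whose sink capacities have been slightly perturbed by a single random number.

## 1. INTRODUCTION

The density-friendly decomposition of Tatti and Gionis [24] arranges a graph into a chain of *locally-dense* subgraphs, starting from the maximal densest subgraph. Danisch, Chan and Sozio [10] computed it on graphs with billions of edges by means of the Frank-Wolfe algorithm. They also proposed a demanding notion of approximation: some subgraphs of the chain may be skipped, but every reported subgraph must be exactly right. Their algorithm keeps all edges in memory, and they name inputs that exceed main memory, together with architectures such as MapReduce, as future work.

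Exactness is the obstacle. Sampling and iterative methods estimate densities, but a locally-dense subgraph is a minimum cut, and one misplaced node invalidates it. Computing the locally-dense subgraph for a given density threshold is at least as hard as computing the size of a maximum bipartite matching. The latter needs almost quadratic memory in any constant number of passes [7].

In this work we show that the freedom to choose the thresholds removes the obstacle. Throughout, weights are polynomially bounded integers and self-loops are allowed.

* **Decomposition** (Theorem 4.6). An $\epsilon$-approximate decomposition in the sense of [10] can be computed with high probability in $O(p^2)$ passes and $\tilde O(n^{1+1/p}/\epsilon)$ memory. The algorithm also approximates the local density of every node within a factor $1+\epsilon$. It applies to hypergraphs of bounded rank, and for constant $p$ it takes a constant number of MapReduce rounds (Corollary 4.7).
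* **Directed cuts** (Theorem 4.8). In a directed network, join every non-terminal node to the sink with capacity $\lambda$ times its weighted degree, where $\lambda$ is one random point of a fine grid in $(0,\epsilon]$. With probability $0.99$, an exact minimum cut of the resulting network is found within the same bounds.
* **Lower bounds** (Section 5). One pass requires $\Omega(n^2/\log n)$ bits for $\epsilon=1/4$, so no one-pass sparsifier can replace our algorithm. A reduction from [7] shows that prescribed thresholds require $n^{2-o(1)}$ memory in constantly many passes. The same reduction, applied with $\epsilon$ near $1/n$, shows that the exponent of $1/\epsilon$ in our bound cannot be lowered.

The main tool is Theorem 4.4. In $O(p)$ passes it finds a set that is exactly optimal after a small change to the weight of each node. Its memory grows only *linearly* with the inverse of the permitted change, whereas plain sampling grows quadratically. The difference is decisive. At a random threshold, relative accuracy $\delta$ leaves an $O(\delta)$ fraction of the nodes undecided. A memory of about $1/\delta$ per undecided node is therefore affordable at every accuracy, and we can refine until no node is left.

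**Related work.** The decomposition is a case of Fujishige's lexicographically optimal base [12] and of Hajek's balanced loads [14]. With the whole graph in memory it can be computed by flow algorithms [24, 8]. Local densities can be approximated by accelerated first-order methods [15] and by distributed algorithms [9], whose iteration bounds are polynomial in the inverse accuracy.

Work on streams and MapReduce has concentrated on the densest subgraph, beginning with [4]. A $(1+\epsilon)$-approximation can be found in one pass with $\tilde O(n/\epsilon^2)$ memory [11, 20]. Iterative methods take $O(\log n/\epsilon^2)$ MapReduce rounds [3] or $\tilde O(1/\epsilon)$ iterations [21]. None of these guarantees a locally-dense output. Even for the densest subgraph alone, we know of no earlier algorithm with $\tilde O(n/\epsilon)$ memory and a polylogarithmic number of passes independent of $\epsilon$.

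Exact streaming algorithms for related problems take polynomially many passes. Examples are flows in subquadratic space [5] and, in $\tilde O(n)$ space, bipartite matching in $n^{3/4+o(1)}$ passes [1] and reachability in $n^{1/3+o(1)}$ passes [16].

Several of our ingredients have precedents.

* Correcting a subsampled problem by an exactly computed linear term is used in distributed smooth optimization [22].
* Residual graphs are sampled in [17], and directed graphs with balanced cuts in [6].
* Edge variables are represented through node variables in [1].
* Fair cuts [19] are exactly optimal for slightly changed capacities, and they motivate the form of Theorem 4.4.
* Shrinking an instance between rounds underlies filtering [18]. Grigorescu and Taziki [13] raise the accuracy as the graph shrinks, to approximate the densest subgraph in linear time.
* Theorem 4.8 is a smoothed analysis in the spirit of [23].

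Section 2 gives definitions and basic facts. Section 3 describes the algorithms, and Section 4 analyzes them. Section 5 proves the lower bounds.

## 2. PRELIMINARIES

Let $G=(V,E,w)$ have $n$ nodes. An edge is a non-empty set of at most $h$ nodes, so $h=2$ gives graphs with self-loops. Parallel edges are allowed. Weights are positive integers of total $W\le n^{O(1)}$. Let $E(S)$ be the set of edges contained in $S$. For a vector $x$ we write $x(S)=\sum_{v\in S}x(v)$.

A *pass* reads the edges once, in arbitrary order. The notation $\tilde O$ hides factors polynomial in $\log n$ and $h$. "With high probability" means with probability $1-n^{-C}$ for any desired constant $C$. We assume that $n$ is large, that $n^{-O(1)}\le\epsilon\le1$, and that $W$ is known from a preliminary pass.

**Definition 2.1 (Allocation).** An allocation $\alpha$ gives each edge $e$ a vector $\alpha^e\ge0$, supported on $e$, with sum $w_e$. Its load vector is $r^\alpha=\sum_e\alpha^e$. Its *residual function* is $c^\alpha=\sum_ec^\alpha_e$, where
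$$c_e^\alpha(S)=\alpha^e(S)-w_e\mathbf 1[e\subseteq S]\in[0,w_e].$$
It is *balanced* if every edge gives weight only to its nodes of least load.

Balanced allocations are the minimizers of $\|r^\alpha\|_2^2$. They share one load vector $r^G$, the vector of *local densities*. The non-empty level sets $\{v:r^G(v)\ge\lambda\}$ are precisely the locally-dense subsets, and they form the exact decomposition [10, Corollaries 2.13 and 4.4].

For $C\subsetneq S$, put $\rho(S|C)=\big(w(E(S))-w(E(C))\big)/|S\setminus C|$.

**Definition 2.2 (Approximate Decomposition [10]).** A chain $\emptyset=C_0\subsetneq C_1\subsetneq\dots\subsetneq C_l=V$ is an $\epsilon$-approximate decomposition if, for every $i\ge1$, the set $C_i$ is locally dense and $\rho(S|C_{i-1})\le(1+\epsilon)\rho(C_i|C_{i-1})$ for all $S\supsetneq C_{i-1}$.

We have $w(E(S))\le r^G(S)$, with equality on level sets. The last condition therefore says that on $C_i\setminus C_{i-1}$ the maximum of $r^G$ is at most $1+\epsilon$ times its average.

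**Problem Definition.** Given $\epsilon$ and a stream of the edges of $G$, compute an $\epsilon$-approximate decomposition with few passes and little memory.

### 2.1 Properties of Parametric Cuts

For $a\in\mathbb R^V$ define the supermodular function $F^a(S)=w(E(S))+a(S)$. For every allocation $\alpha$,
$$F^a(S)=(r^\alpha+a)(S)-c^\alpha(S).\tag{1}$$
The following comparison principle is standard [25].

**Fact 2.3.** *Let $a<a'$ in every coordinate. If $F^a(S)\ge F^a(S\cap S')$ and $F^{a'}(S')\ge F^{a'}(S\cup S')$, then $S\subseteq S'$.*

*Proof.* Adding the inequalities and using supermodularity gives $(a'-a)(S\setminus S')\le0$. □

Fix polynomially bounded integer vectors $a$ and $d\ge1$, and let $F_\lambda=F^{a-\lambda d}$. By Fact 2.3, each node $v$ has a *critical value* $\lambda^*(v)$: it lies in every maximizer of $F_\lambda$ for $\lambda<\lambda^*(v)$, and in none for $\lambda>\lambda^*(v)$. Clearly $|\lambda^*(v)|\le W+\|a\|_\infty$. By continuity in $\lambda$,
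$$B(\lambda):=\{v:\lambda^*(v)\ge\lambda\}$$
is the largest maximizer of $F_\lambda$.

**Fact 2.4.** *If $a=0$ and $d=1$, then $\lambda^*=r^G$.*

*Proof.* Apply (1) with a balanced $\alpha$. The function $c^\alpha$ is non-negative and vanishes on the level sets of $r^G$. Hence $\{r^G\ge\lambda\}$ is the largest maximizer of $F_\lambda$. □

## 3. ALGORITHMS

Fix $p\ge 1$, and let $R\ge2$ be the least power of two with $R\ge n^{1/(3p)}$. Then $R^3=O(n^{1/p})$ and $\log_Rn=O(\min\{p,\log n\})$.

Identity (1) splits the objective into a linear part, which one pass computes exactly, and a residual part, which we estimate from a sample. The sampling error on a set decreases with its residual. We therefore use each sample to find an allocation with a smaller residual on the nearly optimal sets. This makes the next sample more informative.

### 3.1 A Smoothed Frank-Wolfe Step

Given node potentials $y\in[0,1]^V$, a Frank-Wolfe step moves the weight of each edge towards its node of least potential. We smooth this rule near ties. For a small $\eta>0$, let $z^e(y)$ be the Euclidean projection of $\alpha^e-(w_e/\eta)\,y|_e$ onto the simplex $\Delta_e=\{z\in\mathbb R_+^e:z(e)=w_e\}$. Put
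$$g^e(y)=\alpha^e-z^e(y),\qquad \phi_e(y)=\max_{z\in\Delta_e}\Big\{\langle\alpha^e-z,y\rangle-\frac{\eta}{2w_e}\|\alpha^e-z\|_2^2\Big\}.$$
The *step with potentials $y$* is
$$\alpha^e\leftarrow\theta\alpha^e+(1-\theta)z^e(y),\qquad\text{where }\theta=\frac1{4R}.\tag{2}$$

The allocation is never stored. We store the potentials of all previous steps, and replay (2) on an edge whenever we read it.

We also use the convex function
$$\ell_e(y)=\langle\alpha^e,y\rangle-w_e\min_{v\in e}y(v)=\int_0^1c_e^\alpha(\{y>t\})\,dt .$$

### 3.2 Solving a Nearby Instance Exactly

Algorithm 1 receives a vector $a$ and tolerances $\mu>0$. Their entries are polynomially bounded rationals with a common polynomially bounded denominator. It returns a maximizer of $F^{a'}$ for some $a'$ with $|a'-a|\le\mu$.

Let $\Gamma_0=W+\|a\|_1+\mu(V)$, and let $T$ be the least positive integer with $\Gamma_0R^{-T}<\mu_{\min}/(2T)$. Then $T=O(\min\{p,\log n\})$. Set
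$$\tau=\frac{\mu}{2T},\qquad\tau_e=\min_{v\in e}\tau(v),\qquad\beta=\frac{\theta}{24T},\qquad\bar W=W(1+\mu_{\max}).$$
Choose polynomially bounded integers $1/\eta$ and $M$ such that
$$\eta(n+2\bar W)\le\beta\tau_{\min},\qquad \frac{n\bar W}{\eta M}\le\beta\tau_{\min}.\tag{3}$$
Let $\mathcal Y=\{0,\frac1M,\dots,1\}^V$, and let $K=C\beta^{-2}\lceil\log(nM)\rceil$ for a large constant $C$.

An edge sampled with probability $\pi_e$ has multiplier $X_e=1/\pi_e$ if it is chosen, and $X_e=0$ otherwise. A tilde denotes a sum with these multipliers. Thus $\tilde c=\sum_eX_ec_e^\alpha$, and likewise for $\tilde g$, $\tilde\ell$ and $\tilde\phi$.

**Algorithm 1** NEARBY$(G,a,\mu)$

1. Let $\alpha$ give each edge to its node of smallest index. Set $A\leftarrow\emptyset$, $\kappa\leftarrow0$, $\Gamma\leftarrow\Gamma_0$.
2. Repeat steps 3–7 a total of $T$ times, and then return $A$.
3. In one pass, compute $b=r^\alpha+a$ and sample the edges independently. The probability $\pi_e$ is $\min\{1,\,K(w_e/\tau_e+c_e^\alpha(A)/\Gamma)\}$, rounded up to a power of two.
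4. Set $\bar\kappa=\kappa+\beta$ and $\gamma=(1-\theta)(1-\bar\kappa)$. Find a set $A'$ that maximizes $b(S)-(\bar\kappa+\gamma)\tilde c(S)$.
5. Let $y^*$ be the maximizer over $[0,1]^V$ of
$$\langle b,y\rangle-\bar\kappa\,\tilde\ell(y)-\gamma\,\tilde\phi(y)-\tfrac\eta2\|y-\mathbf 1_A\|_2^2 .$$
Compute $y^*$ to within $1/(4M)$ in each coordinate, and round to the nearest $y\in\mathcal Y$.
6. Record $y$, thereby applying step (2) to all edges.
7. Add $2\tau(v)$ to $a(v)$ for $v\in A'$, and subtract $2\tau(v)$ for $v\notin A'$. Set $A\leftarrow A'$, $\kappa\leftarrow\kappa+\frac1{8T}$, $\Gamma\leftarrow\Gamma/R$.

The potentials $y$ are fitted to the sample and then applied to edges outside it, so we must control overfitting. Step 7 serves this purpose. It penalizes disagreement with the current set, which forces the next potentials to differ from $\mathbf 1_A$ on few nodes.

### 3.3 Localizing a Cut

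For $I\subseteq O\subseteq V$, let $G[I,O]$ have node set $U=O\setminus I$. It has an edge $e\cap U$ of weight $w_e$ for every $e\subseteq O$ that meets $U$. Maximizing $F^a$ over the sets $S$ with $I\subseteq S\subseteq O$ amounts to maximizing the corresponding function on $G[I,O]$. A pass over $G$ provides a pass over $G[I,O]$. In calls on this smaller graph, $n$ and $W$ keep their original values.

**Algorithm 2** LOCALIZE$(G,a,d,\lambda,\sigma)$

1. Let $J\ge1$ be least with $\sigma R^J\ge W+\|a\|_\infty+|\lambda|$. Put $\sigma_j=\sigma R^{J-j}$, $I_0=\emptyset$ and $O_0=V$.
2. For $j=1,\dots,J$, with $H=G[I_{j-1},O_{j-1}]$, set
$$I_j=I_{j-1}\cup\text{NEARBY}\big(H,\ a-(\lambda+\tfrac23\sigma_j)d,\ \tfrac13\sigma_jd\big),$$
$$O_j=I_{j-1}\cup\text{NEARBY}\big(H,\ a-(\lambda-\tfrac23\sigma_j)d,\ \tfrac13\sigma_jd\big).$$
3. Return $I_J$ if $I_J=O_J$. Otherwise fail.

### 3.4 Approximate Decomposition

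We may assume that $1/\epsilon$ is a power of two. Put $\sigma=\epsilon/n^4$ and $N=W/\sigma$.

**Algorithm 3** DECOMPOSE$(G,\epsilon)$

1. For each integer $k$ with $-\lceil\log_2n\rceil-1\le k\le\lceil\log_2W\rceil+1$, split $[2^k,2^{k+1})$ into $4/\epsilon$ equal intervals.
2. Split each interval into $N$ equal pieces, and take the left endpoint of a uniformly random piece. This gives thresholds $\lambda_1<\lambda_2<\cdots$, which number $O(\epsilon^{-1}\log n)$.
3. Run LOCALIZE$(G,0,1,\lambda_i,\sigma)$ for all $i$, sharing the passes.
4. If no call fails, return the distinct sets among $\emptyset$, $V$ and the outputs.

## 4. ANALYSIS

We first show that $\Gamma$ bounds an optimality gap in Algorithm 1. We then show that the nodes left undecided by Algorithm 2 have critical values close to $\lambda$. Finally, we bound the cost of these nodes at random thresholds.

### 4.1 Properties of the Smoothed Step

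Fix $\alpha$ and write $c=c^\alpha$. Let $c^y$ be the residual function after the step with potentials $y$. Then
$$c_e^y(S)=c_e(S)-(1-\theta)\,g^e(y)(S).\tag{4}$$

**Lemma 4.1.** *For every edge $e$ and every $y\in[0,1]^V$:*

*(a) $\phi_e$ is convex with gradient $g^e$, and $g^e$ is $(w_e/\eta)$-Lipschitz in the Euclidean norm.*

*(b) $g^e(y)(S)\le c_e(S)$, and hence $c_e^y(S)\ge\theta c_e(S)$, for all $S$.*

*(c) $g^e(y)(L)\ge0$ for every set $L=\{y>t\}$.*

*(d) $\langle g^e(y),y\rangle\ge\ell_e(y)-2\eta w_e$.*

*Proof.* (a) The function $\phi_e$ is a maximum of affine functions, attained only at $z^e(y)$. Projections are non-expansive.

(b) This follows from $z^e(y)(S)\ge w_e\mathbf 1[e\subseteq S]$ and (4).

(c) The projection has coordinates $\max\{0,\alpha^e(v)-(w_e/\eta)(y(v)-t_0)\}$ for some real $t_0$. So $g^e(y)$ is non-negative where $y\ge t_0$ and non-positive where $y\le t_0$. Its coordinates sum to zero, which gives the claim.

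(d) Let $z=z^e(y)$, and let $z'\in\Delta_e$ put all weight on a node of least potential. The projection inequality gives
$$(w_e/\eta)\langle y,z-z'\rangle\le\langle\alpha^e-z,z-z'\rangle\le2w_e^2 .$$
Since $\ell_e(y)=\langle\alpha^e-z',y\rangle$, the claim follows. □

### 4.2 Accuracy of the Sample

Fix the state at the start of an iteration. Write
$$D(S)=\tau(S\triangle A),\qquad Z(y)=\{v:y(v)\ne\mathbf 1_A(v)\}.$$

**Lemma 4.2 (Uniform Sampling Bound).** *With high probability, for all $S\subseteq V$ and all $y\in\mathcal Y$,*
$$|\tilde c(S)-c(S)|\le\beta\big(c(S)+D(S)+\Gamma\big),\tag{5}$$
$$|\tilde c^{\,y}(S)-c^y(S)|\le\beta\big(c^y(S)+D(S)+\tau(Z(y))+\Gamma\big).\tag{6}$$

*Proof.* By Bernstein's inequality, a sum $Y$ of independent variables in $[0,q]$ satisfies, for $t>0$,
$$\Pr\big[|Y-\mathbb EY|>\beta(\mathbb EY+t)\big]\le2\exp\big(-\beta^2t/(3q)\big).\tag{7}$$
Edges with $\pi_e=1$ cause no error. Group the others into classes $E_j=\{e:2^j\le\tau_e<2^{j+1}\}$. At most $n$ classes are non-empty. For a pair $(S,y)$, put
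$$Z=(S\triangle A)\cup Z(y),\qquad Z_j=\{v\in Z:\tau(v)\ge2^j\}.$$

*Classes with $|Z_j|=k\ge1$.* Every node of an edge in $E_j$ has $\tau(v)\ge2^j$. Hence the values $c_e^y(S)$ for $e\in E_j$ are determined by $Z_j$ and the restrictions of $S$ and $y$ to it. There are at most $(2n(M+1))^k$ possibilities. Each summand $X_ec_e^y(S)$ is at most $w_e/\pi_e\le2^{j+1}/K$. With $t=k2^{j-1}$, the failure probability in (7) is at most $2\exp(-\beta^2Kk/12)$. By the choice of $K$, we may take a union bound over $j$, $k$ and all possibilities.

*Classes with $Z_j=\emptyset$.* These are all classes from some index on, so their union is one of at most $n+1$ edge sets. On such an edge, $S$ agrees with $A$ and $y$ agrees with $\mathbf 1_A$. Therefore $c_e^y(S)=c_e^{\mathbf 1_A}(A)$, which does not depend on $(S,y)$. By (4) and Lemma 4.1(c), this value is at most $c_e(A)$. Each summand is thus at most $\Gamma/K$. Apply (7) with $t=\Gamma$ to each of the possible unions.

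Adding the errors gives (6), because
$$\sum_j|Z_j|2^{j-1}\le\tau(Z)\le D(S)+\tau(Z(y)).$$
The same argument, with $c_e$ in place of $c_e^y$ and $Z=S\triangle A$, gives (5). □

### 4.3 Rate of Convergence

Algorithm 1 maintains the invariant
$$F^a(S)-F^a(A)+(1-\kappa)\,c^\alpha(S)+\tau(S\triangle A)\le\Gamma\qquad\text{for all }S\subseteq V.\tag{I}$$
Thus $A$ is nearly optimal, and every nearly optimal set is close to $A$ and has a small residual. The invariant holds initially, by (1) and the choice of $\Gamma_0$.

**Lemma 4.3 (One Pass Divides the Gap by $R$).** *Suppose that (I) holds at the start of an iteration and that the sample satisfies (5) and (6). Then (I) holds at the end of the iteration.*

*Proof.* In every iteration we have
$$\kappa\le\tfrac18,\qquad\beta\le\tfrac1{192},\qquad\gamma\ge\tfrac12,\qquad1-\theta\le\bar\kappa+\gamma\le1 .$$
The minimality of $T$ gives $\Gamma\ge\tau_{\min}$, so both left sides in (3) are at most $\beta\Gamma$. Also $X_ew_e\le\max\{w_e,\tau_e\}$, so $\sum_eX_ew_e\le\bar W$.

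Put $f(S)=F^a(S)-F^a(A)$ and $m(S)=f(S)+c(S)$. By (1), $m(S)$ differs from $b(S)$ by a constant. Invariant (I) reads $m(S)-\kappa c(S)+D(S)\le\Gamma$. Since $\bar\kappa(1-\beta)\ge\kappa$, inequality (5) gives
$$m(S)-\bar\kappa\tilde c(S)\le(1+\beta)\Gamma-(1-\beta)D(S)\qquad\text{for all }S.\tag{8}$$
Taking $S=A$ in (I) gives $m(A)=c(A)\le2\Gamma$. By (5) again,
$$m(A)-\tilde c(A)\ge-3\beta\Gamma.\tag{9}$$

*Step 1: the new set.* Let $\Lambda=\max_S\{m(S)-(\bar\kappa+\gamma)\tilde c(S)\}$. This maximum is attained at $A'$, and $\Lambda\ge-3\beta\Gamma$ by (9). Inequality (8) at $A'$ yields
$$\gamma\tilde c(A')+(1-\beta)D(A')\le(1+4\beta)\Gamma .$$
Hence $\tilde c(A')\le3\Gamma$ and $D(A')\le2\Gamma$. By (5), we obtain first $c(A')\le4\Gamma$ and then $c(A')\le\tilde c(A')+7\beta\Gamma$. Consequently
$$f(A')\ge m(A')-\tilde c(A')-7\beta\Gamma\ge\Lambda-(3\theta+7\beta)\Gamma.\tag{10}$$

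*Step 2: optimality of the potentials.* Linearizing the differentiable terms of the concave objective at $y^*$ shows that $y^*$ also maximizes
$$x\mapsto\big\langle b-\gamma\tilde g(y^*)-\eta(y^*-\mathbf 1_A),\,x\big\rangle-\bar\kappa\tilde\ell(x)$$
over $[0,1]^V$. The value of this function at $y^*$ is the average of its values at the indicators of $L_t=\{y^*>t\}$, for $t\in[0,1)$. Each such set occurs for an interval of $t$ of positive length. So each of these indicators is a maximizer.

Define
$$\Psi(S)=m(S)-\bar\kappa\tilde c(S)-\gamma\,\tilde g(y^*)(S).$$
It follows that
$$\Psi(S)\le\Psi(L_t)+\eta n\qquad\text{for all }S\text{ and all }t\in[0,1).\tag{11}$$
Integrate over $t$. By Lemma 4.1(d) and (3),
$$\Psi(S)\le\int_0^1\big(m-(\bar\kappa+\gamma)\tilde c\big)(L_t)\,dt+2\eta\bar W+\eta n\le\Lambda+\beta\Gamma.\tag{12}$$

*Step 3: the potentials differ from $\mathbf 1_A$ on few nodes.* Use, in order, Lemma 4.1(c), (11), Lemma 4.1(b) and (9):
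$$m(L_t)-\bar\kappa\tilde c(L_t)\ge\Psi(L_t)\ge\Psi(A)-\beta\Gamma\ge m(A)-\tilde c(A)-\beta\Gamma\ge-4\beta\Gamma .$$
By (8), $D(L_t)\le2\Gamma$. Both $\{y^*>0\}$ and $\{y^*=1\}$ are among the sets $L_t$, so $\tau(Z(y^*))\le4\Gamma$. The rounding preserves every coordinate at which $y^*$ equals $0$ or $1$. Hence
$$\tau(Z(y))\le4\Gamma.\tag{13}$$

*Step 4: from the sample to the graph.* We have $\|y-y^*\|_\infty\le1/M$. By Lemma 4.1(a) and (3), replacing $y^*$ by $y$ changes $\tilde g(\cdot)(S)$ by at most $n\bar W/(\eta M)\le\beta\Gamma$. So (4) and (12) give
$$m(S)-\tilde c(S)+(1-\bar\kappa)\tilde c^{\,y}(S)=m(S)-\bar\kappa\tilde c(S)-\gamma\,\tilde g(y)(S)\le\Lambda+2\beta\Gamma .$$
Inequality (6) holds for all potentials simultaneously, so it applies to the $y$ that was chosen from the sample. By (5), (6) and (13),
$$f(S)+(1-\bar\kappa)c^y(S)\le\Lambda+8\beta\Gamma+\beta\big(c(S)+c^y(S)\big)+2\beta D(S).$$

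Let $D'(S)=\tau(S\triangle A')$. By Step 1, $D(S)\le D'(S)+2\Gamma$. By Lemma 4.1(b), $c+c^y\le2c^y/\theta$. The new value $\kappa'=\kappa+\frac1{8T}$ is at least $\bar\kappa+2\beta/\theta$. Together with (10), these facts give
$$f(S)-f(A')+(1-\kappa')c^y(S)\le(3\theta+19\beta)\Gamma+2\beta D'(S)\le\Gamma/R+D'(S).$$
Finally, the vector $a'$ produced by step 7 of the algorithm satisfies
$$F^{a'}(S)-F^{a'}(A')=f(S)-f(A')-2D'(S).$$
Substituting this identity proves (I) for the new state. □

**Theorem 4.4 (Exact Solution of a Nearby Instance).** *With high probability, NEARBY$(G,a,\mu)$ returns a maximizer of $F^{a'}$ for some $a'$ with $|a'(v)-a(v)|\le\mu(v)$ for all $v$, using $O(p)$ passes, polynomial time, and memory*
$$\tilde O\Big(n+R^2\sum_{e\in E}\frac{w_e}{\min_{v\in e}\mu(v)}\Big).$$

*Proof.* By Lemmas 4.2 and 4.3, invariant (I) holds throughout with high probability. At the end $\Gamma<\tau_{\min}$. So (I) shows that $A$ is the unique maximizer for the final vector $a'$. Each coordinate has moved by at most $2T\tau(v)=\mu(v)$.

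Since $c(A)\le2\Gamma$, the expected sample size is at most $2K(2+\sum_ew_e/\tau_e)$, where $K=\tilde O(R^2)$. By a Chernoff bound, the sample is at most twice this bound with high probability. Apart from the sample, we keep $O(T)$ vectors indexed by nodes. Each projection divides by an integer at most $h$. Hence all allocations have a common denominator of $O(T(h+\log n))$ bits, and loads can be computed exactly.

Step 4 of the algorithm maximizes a linear function plus a non-negative combination of terms $\mathbf 1[e\subseteq S]$. This is one minimum cut computation on the incidence graph of the sample. In step 5 the objective is $\eta$-strongly concave and $n^{O(1)}$-Lipschitz. Projected supergradient ascent with $O(\log n)$-bit iterates therefore reaches the required accuracy in polynomial time. Both computations use space nearly linear in $n$ plus the sample size. □

### 4.4 Correctness of Localization

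**Lemma 4.5.** *Let $\lambda$ and $\sigma>0$ be rationals with polynomially bounded numerators and denominators. With high probability, Algorithm 2 satisfies, for every $j$,*
$$\{\lambda^*>\lambda+\sigma_j\}\subseteq I_j\subseteq\{\lambda^*>\lambda\}\subseteq B(\lambda)\subseteq O_j\subseteq\{\lambda^*\ge\lambda-\sigma_j\}.\tag{14}$$
*In that case any set it returns equals $B(\lambda)$, and it fails only if some critical value is within $\sigma$ of $\lambda$. It makes $O(p^2)$ passes. With high probability its memory is $\tilde O(n+R^3\sum_{j<J}Q_j)$, where*
$$Q_j=\frac1{\sigma_j}\sum_{e\text{ edge of }G[I_j,O_j]}\frac{w_e}{\min_{v\in e}d(v)} .$$

*Proof.* For $j=0$, (14) follows from the choice of $J$. Assume that it holds for $j-1$, and call a set *feasible* if it lies between $I_{j-1}$ and $O_{j-1}$. By Theorem 4.4, $I_j$ maximizes $F^{a'}$ over the feasible sets for some $a'$ with
$$a-(\lambda+\sigma_j)d\le a'\le a-(\lambda+\sigma_j/3)d .$$

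The set $S=\{\lambda^*>\lambda+\sigma_j\}$ maximizes $F_{\lambda'}$ for $\lambda'$ slightly above $\lambda+\sigma_j$. It lies in $O_{j-1}$, so $S\cup I_j$ is feasible. Fact 2.3 gives $S\subseteq I_j$.

The set $S'=\{\lambda^*>\lambda\}$ maximizes $F_{\lambda'}$ for $\lambda'$ slightly above $\lambda$. It contains $I_{j-1}$, so $I_j\cap S'$ is feasible. Fact 2.3 gives $I_j\subseteq S'$.

Similarly, $O_j$ maximizes $F^{a''}$ over the feasible sets, where
$$a-(\lambda-\sigma_j/3)d\le a''\le a-(\lambda-\sigma_j)d .$$
Comparison with $B(\lambda)\subseteq O_{j-1}$ gives $B(\lambda)\subseteq O_j$. Comparison with $B(\lambda')\supseteq I_{j-1}$, for $\lambda'$ slightly below $\lambda-\sigma_j$, gives the last inclusion.

The resource bounds follow from Theorem 4.4, since $J=O(\min\{p,\log n\})$ and $\sigma_{j+1}=\sigma_j/R$. □

### 4.5 The Decomposition

**Theorem 4.6 (Main Theorem).** *Let $G$ be a graph, or a hypergraph of bounded rank, with positive integer weights of total $n^{O(1)}$. Let $n^{-O(1)}\le\epsilon\le1$, and let $p\ge1$ be an integer. There is a randomized polynomial-time algorithm with $O(p^2)$ passes and $\tilde O(n^{1+1/p}/\epsilon)$ memory that, with high probability, outputs an $\epsilon$-approximate decomposition of $G$ and a vector $\hat r$ with $\hat r\le r^G\le(1+\epsilon)\hat r$.*

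*Proof.* *Correctness.* Suppose that (14) holds in all calls of Algorithm 3 and that no call fails. By Fact 2.4, the outputs are the level sets $\{r^G\ge\lambda_i\}$.

A positive local density is a ratio of a positive integer to the size of a layer, so it lies in $[1/n,W]$. This range is between the first and last thresholds. Moreover, $\lambda_{i+1}/\lambda_i\le(1+\epsilon/4)^2\le1+\epsilon$. On each part of the output, $r^G$ therefore either vanishes or varies by a factor of at most $1+\epsilon$. This gives Definition 2.2. Let $\hat r(v)$ be the largest threshold whose set contains $v$, or $0$ if there is none.

*Memory.* Consider the call at $\lambda_i$. By (14), an edge that contributes to $G[I_j,O_j]$ has its least local density within $\sigma_j$ of $\lambda_i$. A balanced allocation gives all its weight to nodes of that density. Hence
$$Q_j\le\sum_v\frac{r^G(v)}{\sigma_j}\,\mathbf 1\big[|r^G(v)-\lambda_i|\le\sigma_j\big].$$

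All calls take their values $\sigma_j$ from the same $O(\log n)$ scales $\sigma,\sigma R,\sigma R^2,\dots$. Fix a scale $s$ and a node with $r=r^G(v)>0$. Let $Y$ be the number of thresholds within $s$ of $r$. The node contributes $rY/s$ at this scale.

If $s\ge r/2$, this contribution is at most $2Y=O(\epsilon^{-1}\log n)$.

If $s<r/2$, the candidate thresholds in $[r-s,r+s]$ are at least $\epsilon r/(16N)$ apart. Each is chosen with probability $1/N$. Therefore
$$\mathbb EY\le\frac{32s}{\epsilon r}+\frac1N,\qquad\text{so}\qquad\mathbb E\Big[\frac{rY}s\Big]\le\frac{32}\epsilon+1.\tag{15}$$

The sum of all $Q_j$ over all calls is thus bounded by a function of the thresholds with expectation $\tilde O(n/\epsilon)$. By Markov's inequality and Lemma 4.5, the total memory is $\tilde O(R^3n/\epsilon)$ with probability at least $3/4$.

*Termination.* Apply (15) with $s=\sigma$ and sum over the nodes. The probability that a positive local density is within $\sigma$ of a threshold is at most $33/n^2$. All thresholds are at least $1/(4n)>\sigma$, so nodes of density zero cause no failure.

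One run therefore finishes within the memory bound with probability at least $1/2$. Execute $O(\log n)$ independent runs in the same passes, abandon those that exceed the bound, and output any run that finishes. □

**Corollary 4.7 (MapReduce).** *For every fixed $c>0$, the output of Theorem 4.6 can be computed with high probability in $O(1)$ MapReduce rounds, on machines with $\tilde O(n^{1+c}/\epsilon)$ memory that together hold the edges.*

*Proof.* Take $p=\lceil2/c\rceil$. To simulate a pass, a coordinator broadcasts the stored vectors. Each machine samples its own edges and computes their contribution to the loads. The loads are then added and the samples collected, discarding runs that exceed their budget. Messages have size $\tilde O(n^{1+c/2}/\epsilon)$, so they can travel along a tree of fan-out $n^{c/2}$. There are polynomially many machines, so this tree has constant depth. □

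### 4.6 Directed Minimum Cuts

**Theorem 4.8.** *Consider a directed network with $n$ nodes, none isolated, terminals $s,t$, and positive integer capacities of total $n^{O(1)}$. Let $d(v)$ be the total capacity of the arcs at $v$, and let $1/\epsilon\le n^{O(1)}$ be an integer. Draw $\lambda$ uniformly from $\{\epsilon i/n^3:1\le i\le n^3\}$, and add an arc $(v,t)$ of capacity $\lambda d(v)$ for every non-terminal $v$. With probability at least $0.99$ over $\lambda$ and the coins of the algorithm, an exact minimum $s$–$t$ cut of the new network is found in $O(p^2)$ passes, polynomial time and $\tilde O(n^{1+1/p}/\epsilon)$ memory.*

*Proof.* Let $V$ be the set of non-terminals, and regard each arc inside $V$ as an undirected edge. Let $a(v)$ be the capacity from $s$ to $v$ minus the capacity from $v$ to $V\cup\{t\}$. One pass computes $a$ and $d$. The capacity of the cut $S\cup\{s\}$ is a constant minus $F_\lambda(S)$.

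Run Algorithm 2 with $\sigma=\epsilon/n^3$. Charging each edge of $G[I_j,O_j]$ to its node of smallest $d$ gives $Q_j\le|O_j\setminus I_j|/\sigma_j$. By (14), every node of $O_j\setminus I_j$ has its critical value within $\sigma_j$ of $\lambda$. Critical values do not depend on $\lambda$, so for a fixed node this event has probability at most $3\sigma_j/\epsilon$.

Thus $\sum_jQ_j$ is bounded by a function of $\lambda$ with expectation $\tilde O(n/\epsilon)$. The probability that some critical value is within $\sigma$ of $\lambda$ is at most $3/n^2$. Markov's inequality and Lemma 4.5 complete the proof. □

## 5. LOWER BOUNDS

The instances in this section are graphs with weighted self-loops. Algorithms may be randomized and must succeed with probability $2/3$.

### 5.1 One Pass

**Theorem 5.1.** *A one-pass algorithm that computes a $\frac14$-approximate decomposition uses $\Omega(n^2/\log n)$ bits.*

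*Proof.* Let $k=\lceil10\log_2n\rceil$ and $q=\lfloor n/(2k)\rfloor$. Take $k$ disjoint blocks $(X_i,Y_i)$ with $|X_i|=|Y_i|=q$, and leave the remaining nodes isolated. The first part of the stream contains each edge between $X_i$ and $Y_i$ independently with probability $1/2$, with weight $1$.

For the second part, choose in each block a random node $x_i\in X_i$ and a random ordering $y_{i,1},\dots,y_{i,q}$ of $Y_i$. Add a loop of weight $3q$ at $x_i$ and a loop of weight $q+j$ at $y_{i,j}$.

Allocate the non-loop edges at $x_i$ to their ends in $Y_i$, and all other non-loop edges to their ends in $X_i$. This allocation is balanced. Therefore
$$r^G(x_i)=3q,\qquad r^G(y_{i,j})=q+j+\mathbf 1[x_iy_{i,j}\in E],$$
and all other local densities are at most $q$.

Suppose that one part of the output contained all of $\bigcup_iY_i$. Its maximum density would be at least $2q$, and its average at most $1.5q+4.5$. For large $q$ this violates Definition 2.2. So a correct output contains a set $C=\{r^G\ge q+j+1\}$ with $1\le j\le q$. For every $i$, this set contains $y_{i,j}$ exactly when $x_iy_{i,j}$ is an edge.

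Fix the coins so that the algorithm succeeds with probability at least $2/3$ over the input. Suppose that it uses $s$ bits. Starting from its state after the first part, perform the following *trial*. Generate a second part and finish the run. Pick a random non-empty output set $C$ and an independent random $j\in\{1,\dots,q\}$. Use $C$ to predict whether each of the $k$ pairs $x_iy_{i,j}$ is an edge. All predictions are right with probability at least $2/(3nq)\ge n^{-2}$.

Perform $u=\lfloor q^2/2\rfloor$ independent trials from the same state. By Jensen's inequality, all of them succeed with probability at least $n^{-2u}$.

Let $P$ be the number of distinct pairs predicted. Once the randomness of the trials is fixed, the pairs are fixed, and each of the $2^s$ states determines the predictions. So all trials succeed with probability at most $2^s\,\mathbb E[2^{-P}]$. Each pair is uniform in its block, and hence new with conditional probability at least $1/2$. This gives $\mathbb E[2^{-P}]\le(3/4)^{ku}$. We conclude that
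$$s\ge u\big(k\log_2\tfrac43-2\log_2n\big)=\Omega(n^2/\log n).\qquad\square$$

### 5.2 Prescribed Thresholds and the Dependence on $\epsilon$

We use the following result. For its approximate form, see also [2, Eq. (1)].

**Theorem 5.2 (Chen et al. [7]).** *Computing the maximum matching size of an $n$-node bipartite graph in $o(\sqrt{\log n})$ passes requires $n^{2-o(1)}$ bits. For every fixed $c>0$, estimating it within additive error $n^{1-c}$ in a constant number of passes also requires $n^{2-o(1)}$ bits.*

**Corollary 5.3.** *The following tasks require $n^{2-o(1)}$ bits.*

*(a) Computing the exact decomposition, or the set $\{r^G\ge\lambda\}$ for a prescribed $\lambda$, in $o(\sqrt{\log n})$ passes.*

*(b) Computing an $\epsilon$-approximate decomposition with $\epsilon=\frac12n^{-1-c}$, for any fixed $c>0$, in a constant number of passes.*

*In particular, the factor $1/\epsilon$ in Theorem 4.6 cannot be replaced by $1/\epsilon^{1-x}$ for any fixed $x>0$.*

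*Proof.* Take a bipartite graph with sides $X,Y$ and maximum matching size $\nu$. Add a loop of weight $n+1-\deg(v)$ at each $v\in X$, and a loop of weight $n-1$ at each $v\in Y$. Using degree counters, these loops can be appended to each pass. The total weight is $W\le2n^2$.

Let $F(S)=w(E(S))-n|S|$, and let $e(\cdot,\cdot)$ count the edges between two sets. Then
$$|X|-F(S)=|X\setminus S|+e(S\cap X,Y\setminus S)+|S\cap Y|.$$
The right side is the cut function of the unit-capacity matching network. Hence $\max F=|X|-\nu$. The maximum is attained at $B=\{r^G\ge n\}$, and one more pass evaluates $F$ on every set of a chain. This proves (a).

For (b), we claim that $\max_iF(C_i)\ge F(B)-\epsilon W$. This is clear if $B=\emptyset$. Otherwise choose $i$ with $C_{i-1}\subsetneq B\subseteq C_i$, and put $\rho=\rho(C_i|C_{i-1})$. Then
$$F(B)-F(C_{i-1})\le\big((1+\epsilon)\rho-n\big)|B\setminus C_{i-1}|\le\max\{0,F(C_i)-F(C_{i-1})\}+\epsilon W.$$
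So the decomposition and one further pass determine $\nu$ within $\epsilon W\le n^{1-c}$.

For the last statement, take a constant $p>1/x$ and a sufficiently small $c$. □

## 6. CONCLUSION AND FUTURE WORK

We showed that the approximate decomposition of Danisch, Chan and Sozio can be computed with $\tilde O(n/\epsilon)$ memory in $O(\log^2n)$ passes, although each of its sets must be an exact minimum cut. An arbitrarily small polynomial increase in memory makes the number of passes constant. A single pass requires almost quadratic memory.

The contribution is theoretical. We have not optimized the logarithmic factors or the polynomial time spent between passes, and we report no experiments. It remains open whether $O(p)$ passes suffice, and whether $\tilde O(n)$ memory and a constant number of passes can be achieved together for constant $\epsilon$.
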